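# On the ranges of piecewise affine functions with Lipschitzian inverses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sets $Y\subseteq R^m$ that occur, for some $n$, as the range of a piecewise affine function $f:R^n\to R^m$ whose multivalued inverse is Lipschitzian on $Y$. A nonempty finite union of polyhedral sets occurs if and only if it has the same dimension as its asymptotic cone, and two cones associated with it have, near every point, a connected regular part with finite fundamental group. In particular, the complement of an open cube in $R^m$ occurs exactly when $m\ge3$, and the possible homotopy types are those of the finite connected complexes with finite fundamental group. For each fixed $m\ge4$, no computable function of the size of a rational description of $Y$ bounds the number of pieces that $f$ needs.

*Keywords:* Piecewise affine function; Lipschitzian; Open map; Nonconvex range; Error bound; Fundamental group

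## 1. Introduction

Let $f:R^n\to R^m$ be piecewise affine with range $Y$. The multifunction $f^{-1}$ is *Lipschitzian* when there is a $\gamma>0$ for which the global error bound

$$\operatorname{dist}(x,f^{-1}(y))\le\gamma\|f(x)-y\|\qquad(x\in R^n,\ y\in Y)\tag{1}$$

holds. In the language of [1], $f$ is then a Lipschitz quotient map onto $Y$. We call $Y\subseteq R^m$ a *Lipschitzian range* if it arises in this way for some $n$ and some $f$.

Gowda and Sznajder [4] proved that, for convex $Y$, property (1) is equivalent to openness of $f$ as a map onto $Y$. They asked what can be said without convexity and gave a partial answer [4, Theorem 7]: if $m=n$ and $Y$ has interior points, then even a local form of (1) forces all matrices of $f$ to be nonsingular. The Lipschitzian property relative to the solvable set has since been studied for linear complementarity problems [7, 11] and, by coderivatives, for more general systems [16]. These works analyze a given map. We ask which sets can be ranges at all.

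Our main theorem (Section 3) answers this question when $n$ is unrestricted. It assumes nothing about the dimension of $Y$, its singularities, or its shape at infinity. Section 5 gives three consequences.

* For $m\ge3$ and a suitable $n$, a system $f(x)=y$ can satisfy (1) and be solvable precisely for $y$ outside an open cube. This is impossible when $m\le2$ or $m=n$.
* Up to homotopy, the Lipschitzian ranges are exactly the finite connected complexes with finite fundamental group.
* For fixed $m\ge4$, Lipschitzian ranges cannot be recognized by an algorithm, and the number of pieces needed to realize them has no computable bound.

The closest earlier results are topological. Smale [10] studied the restriction that an open map places on fundamental groups, and Lemma 1 below is an argument of that kind. Walsh [14] constructed continuous open maps from compact manifolds of dimension at least three onto polyhedra, assuming only a condition on fundamental groups. Those maps need not be piecewise linear, and Theorem 3 below shows that piecewise linear maps meet additional local obstructions. Bredon [2] constructed open finite-to-one maps from contractible polyhedra onto a sphere. Here the target is arbitrary, the domain must be $R^n$, and there must be finitely many affine pieces.

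## 2. Preliminaries

A *polyhedral set* is an intersection of finitely many closed half-spaces, and a *polyhedron* is a finite union of polyhedral sets. A continuous $f:R^n\to R^m$ is *piecewise affine* if $R^n$ has a finite face-to-face subdivision into $n$-dimensional polyhedral sets $\Omega_j$, called *pieces*, with $f(x)=A_jx+a_j$ on $\Omega_j$. Equivalently, $f$ is a continuous selection from finitely many affine functions.

A map is called *open* if it is open onto its range. Restricting an open map to a full preimage gives an open map. Conversely, a map that is open over each member of a finite closed cover of its range is open. A continuous surjection of compact polyhedra is open at any point that forms a whole fiber.

**Theorem 1** (Gowda and Sznajder [4, Theorems 3 and 5]). *An open polyhedral multifunction with convex range has a Lipschitzian inverse. An open piecewise affine map of $R^n$ onto itself is coherently oriented, that is, the determinants of its matrices have a common nonzero sign.*

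Manifolds and balls are piecewise linear (PL), and manifolds may have boundary. Connected spaces are nonempty. A *side* of a manifold $M$ is a possibly empty closed subset of $\partial M$ that is a submanifold of dimension $\dim M-1$. We write $*$ for the join and $b(\sigma)$ for the barycenter of a simplex. We use the following standard facts; see [9] for (P1)–(P4) and [5, Section 4.G] for (P5).

**(P1)** Removing a closed subpolyhedron of codimension at least two from a connected manifold leaves it connected. If the codimension is at least three, the fundamental group is unchanged.

**(P2)** If $\psi\ge0$ is a PL function with a zero on a compact manifold, then for small $\varepsilon>0$ the set $\{\psi\le\varepsilon\}$ is a regular neighborhood of $\psi^{-1}(0)$. It is thus a manifold of full dimension, homotopy equivalent to $\psi^{-1}(0)$.

**(P3)** The product of an interval and a compact contractible manifold of dimension at least five is a ball. This follows from the $h$-cobordism theorem, since the boundary of the product is simply connected.

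**(P4)** If $M_0$ is a side of a compact manifold $M$, then attaching $M_0\times[0,1]$ along $M_0\times\{0\}$ gives a pair $(M\cup M_0\times[0,1],M_0\times\{1\})$ homeomorphic to $(M,M_0)$. If two sides are balls in one component of $\partial M$, a homeomorphism of $M$ carries one to the other.

**(P5)** Let two compact polyhedra have finite covers by subpolyhedra, with a common index set. A map that restricts to a homotopy equivalence between all corresponding members and intersections of members is a homotopy equivalence.

A point of a polyhedron $Z$ is *regular* if $Z$ is a manifold near it, and *singular* otherwise. The regular points form a dense open set $\operatorname{reg}Z$. We call $Z$ **admissible** if, for every $z\in Z$ and every sufficiently small open cube $U$ centered at $z$,

$$U\cap\operatorname{reg}Z\ \text{ is connected and has finite fundamental group.}$$

Suppose $Z$ is connected and satisfies just the connectedness requirement. Then $\operatorname{reg}Z$ is connected, so $Z$ has pure dimension. A cell of codimension one lies in at most two maximal cells, and the link of a cell of codimension two is an arc or a circle. Hence

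$$\text{the singular set of }Z\text{ has codimension at least three.}\tag{2}$$

Note also that the cone over a compact manifold of dimension at least two is admissible if and only if that manifold is connected and has finite fundamental group.

Finally, with a nonempty polyhedron $Y\subseteq R^m$ we associate the cones

$$Z(Y)=\operatorname{cl}\{(|t|y,t):y\in Y,\ t\ne0\},\qquad Y^\infty=\{y:(y,0)\in Z(Y)\}.$$

The second is the asymptotic cone of $Y$.

## 3. Characterization of Lipschitzian ranges

The range of a piecewise affine function is a nonempty polyhedron, so the following theorem covers all cases.

**Theorem 2.** *For a nonempty polyhedron $Y\subseteq R^m$, the following are equivalent:*

(a) *For some $n$, there is a piecewise affine $f:R^n\to R^m$ with range $Y$ and Lipschitzian inverse.*

(b) *The cones $Z(Y)$ and $Y^\infty$ are admissible, and $\dim Y^\infty=\dim Y$.*

We prepare the proof with one result for each implication. The first extends [4, Theorem 7], and the comparison of adjacent pieces in its proof comes from there. It applies whenever $f^{-1}$ is locally lower Lipschitzian throughout the range, since $f$ is then open.

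**Theorem 3.** *If $f:R^n\to R^m$ is piecewise affine and open, then its range $Y$ is admissible and every matrix of $f$ has rank $\dim Y$.*

**Lemma 1.** *Let $f$ and $Y$ be as in Theorem 3, and let $S\subseteq Y$ be a possibly empty polyhedron. If $f^{-1}(Y\setminus S)$ is simply connected, then $\pi_1(Y\setminus S)$ is finite.*

**Proof.** On $f^{-1}(Y\setminus S)$, lift $f$ to a map $g$ into the universal cover of $Y\setminus S$. The image of $g$ is open. Subdivide $Y$ into finitely many polyhedral cells so that $S$ and all the sets $f(\Omega_j)$ are subcomplexes.

Let $c\subseteq f(\Omega_j)$ be a cell not contained in $S$. The set $c\setminus S$ is convex, because only closed faces have been removed. Thus $g$ maps the convex set $\Omega_j\cap f^{-1}(c\setminus S)$ onto one lift of $c\setminus S$. This lift is closed in the cover and projects injectively. The image of $g$ is a finite union of such lifts. It is therefore the whole cover, and the cover has finitely many sheets. □

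**Proof of Theorem 3.** If $x\in\operatorname{int}\Omega_j$, then $Y$ agrees near $f(x)$ with an affine set of dimension $\operatorname{rank}A_j$. If $x$ is relatively interior to a common facet of $\Omega_i$ and $\Omega_j$, then $Y$ agrees near $f(x)$ with

$$f(x)+\big((V+R_+u_i)\cup(V+R_+u_j)\big).$$

Here $V$ is the image of the direction space of the facet, and $u_i,u_j$ are the images of the two inward normals. Suppose $u_i\in V$ and $u_j\notin V$. Then interior points of $\Omega_i$ near $x$ are mapped to points where $Y$ has local dimension $\operatorname{rank}A_i+1$, a contradiction. So adjacent pieces, and hence all pieces, have equal rank.

These descriptions also show that the preimage of the singular set $S$ of $Y$ has codimension at least two.

To examine $Y$ near an arbitrary point $f(x)$, replace $f$ by its directional derivative at $x$. This is a positively homogeneous piecewise affine map, open onto the tangent cone of $Y$ at $f(x)$. We may thus assume that $Y$ is a cone and study all of $\operatorname{reg}Y$. By (P1), $f^{-1}(\operatorname{reg}Y)$ is connected, and so is its image.

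This proves the connectedness requirement at every point, so (2) applies. Every piece has rank $\dim Y$, and therefore $f^{-1}(S)$ has codimension at least three. Now (P1) and Lemma 1 finish the proof. □

For the other implication, let $P$ be a compact polyhedron, triangulated with subcomplexes $P_0$ and $S$. We call $(P,P_0,S)$ a *regular triple* if the following hold.

**(R1)** $P\setminus S$ is a manifold with side $P_0\setminus S$.

**(R2)** Let $U$ be $P$ or the open star of a simplex of $S$. Then $U\setminus S$ is connected and has finite fundamental group. If $U$ meets $P_0$, the same holds for $(U\cap P_0)\setminus S$, and its fundamental group maps onto that of $U\setminus S$.

Open stars are conical neighborhoods, so these conditions do not depend on the triangulation. The next theorem is proved in Section 4.

**Theorem 4.** *For every regular triple $(P,P_0,S)$, there is an open PL map from a ball $B$ onto $P$ such that the preimage of $P_0$, if nonempty, is a ball and a side of $B$.*

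**Proof of Theorem 2.** (a) ⇒ (b): For $t\ne0$ put

$$F(x,t)=(|t|f(x/|t|),t).$$

On each open half-space, $F$ is a continuous selection from finitely many linear maps. Hence it extends to a Lipschitz, piecewise affine map on $R^{n+1}$. Its range is closed and so equals $Z(Y)$.

Let $z=(x,t)$, and let $w=(y,s)\in Z(Y)$ with $s\ne0$. Rescaling (1) gives an $x'$ with

$$F(x',s)=w,\qquad \|x'-x\|\le\gamma\|F(x,s)-w\|.$$

Since $F$ is Lipschitz and $|s-t|\le\|F(z)-w\|$, we obtain $\operatorname{dist}(z,F^{-1}(w))\le\gamma'\|F(z)-w\|$ with a fixed $\gamma'$. Taking limits of bounded sequences of preimages extends this to $s=0$.

Thus $F$ is open, and so is its restriction $f^\infty:R^n\to Y^\infty$ to $t=0$. The matrices of $f^\infty$ are among those of $f$. Theorem 3, applied to $f$, $F$ and $f^\infty$, gives (b).

(b) ⇒ (a): Let $r=\dim Y$. If $r=0$, admissibility makes $Y$ a point, and a constant map will do. Assume $r\ge1$ and put

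$$\Sigma=Z(Y)\cap\{\|\cdot\|_\infty=1\},\qquad P=\Sigma\cap\{t\ge0\},\qquad P_0=\Sigma\cap\{t=0\}.$$

Then $\Sigma$ and $P_0$ have pure dimensions $r$ and $r-1$. Triangulate $P$ and reflect to triangulate $\Sigma$. We allow the empty simplex, whose link and open star are the whole complex. Let $T$ be the $(r-3)$-skeleton of $\Sigma$. Admissibility, (2) and (P1) give three properties:

* a zero-dimensional link in $\Sigma$ has at most two points;
* a one-dimensional link is an arc or a circle;
* if a simplex has a link of dimension at least two and has open star $U$, then $U\setminus T$ is connected and has finite fundamental group.

The same properties hold in $P_0$, with its $(r-4)$-skeleton in place of $T$.

For a simplex of $P_0$, let $\Lambda$ and $\Lambda_0$ be its links in $P$ and $P_0$. Its link in $\Sigma$ is the double of $\Lambda$ along $\Lambda_0$, and this double retracts onto $\Lambda$. If $\dim\Lambda=0$, it follows that $\Lambda$ is a point. If $\dim\Lambda=1$, then $\Lambda$ is an arc and $\Lambda_0$ consists of one or both endpoints. If $\dim\Lambda=2$, then $\Lambda$ is a connected surface with finite fundamental group, and $\Lambda_0$ is an arc or circle in its boundary. So $\Lambda$ is a disc.

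For $r\le2$, the empty simplex now shows that $P$ is a ball and that $P_0$ is either $\partial P$ or a side which is a ball.

For $r\ge3$, let $S$ consist of the simplices of $P\cap T$ other than the $(r-3)$-simplices of $P_0$. The description of the links gives (R1). For stars disjoint from $P_0$, and for the sets $(U\cap P_0)\setminus S$, the connectedness and finiteness in (R2) were noted above.

In the remaining case, the double of $U\setminus S$ along $(U\cap P_0)\setminus S$ is a manifold. By (P1) it is connected and has finite fundamental group. By van Kampen's theorem this group is $G*_HG$, where $G=\pi_1(U\setminus S)$ and $H$ is the image of $\pi_1((U\cap P_0)\setminus S)$. Such an amalgam is finite only if $H=G$ and $G$ is finite. So the triple is regular, and Theorem 4 applies.

By (P4), a ball with a side that is a ball can be identified with $(Q\cap\{x_1\ge0\},\partial Q\cap\{x_1\ge0\})$, where $Q$ is a cube centered at the origin. We compose, when needed, with the fold $x_1\mapsto|x_1|$. In all cases we obtain an $n$-ball $\Delta$ and an open PL surjection

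$$g:\Delta\to P,\qquad g^{-1}(P_0)=\partial\Delta.$$

Identify $\Delta$ with $\{(x,t)\in R^n\times R_+:\|(x,t)\|_\infty=1\}$ and extend $g$ by positive homogeneity. The extension is open onto $Z_+=Z(Y)\cap\{t\ge0\}$ and is linear on the cones of a finite simplicial fan. Its last coordinate is positive exactly where $t>0$. Precomposing with a homeomorphism that rescales the generators of the fan, we make this coordinate equal to $t$. Then $g(x,1)=(f(x),1)$ defines a piecewise affine $f$ with range $Y$.

Write $Z_+$ as a finite union of convex polyhedral cones $C_i$. By Theorem 1, $g^{-1}$ is Lipschitzian on each $C_i$. Hoffman's error bound [6] gives a $\kappa$ such that, for $w\in C_i$ and $w'\in C_j$, some $w''\in C_i\cap C_j$ satisfies $\|w-w''\|\le\kappa\|w-w'\|$. Passing through $w''$ shows that $g^{-1}$ is Lipschitzian on $Z_+$. Since $g^{-1}(y,1)=f^{-1}(y)\times\{1\}$, we have (a). □

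## 4. Construction of open maps

This section proves Theorem 4. We first construct open maps with contractible domains, then thicken these domains to balls, and finally treat the singular set.

The first lemma is a combinatorial relative of Walsh's existence theorem for maps with connected fibers [14]. The identification of paths in its proof is modeled on coset enumeration [13]. Recall that the *nerve* of a cover consists of the sets of indices whose members have a common point.

**Lemma 2.** *Every finite simply connected simplicial complex $L$ is the nerve of a cover of a compact contractible polyhedron by subpolyhedra such that all members, and all nonempty intersections of members, are connected.*

**Proof.** Call such a cover *good*. Let $(X_\alpha)$ be a good cover of $X$, and let $J$ be a set of indices spanning a connected subgraph of its nerve. Then $Q=\bigcup_{\alpha\in J}X_\alpha$ is connected. Cover the contractible polyhedron $(X\times\{0\})\cup(Q\times[0,1])$ by

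$$X'_\alpha=\begin{cases}(X_\alpha\times[0,1])\cup(Q\times\{1\}),&\alpha\in J,\\ X_\alpha\times\{0\},&\alpha\notin J.\end{cases}$$

Intersections indexed by subsets of $J$ are now nonempty and connected. All other intersections are unchanged. So we may add the simplex $J$ to the nerve and still have a good cover.

Fix a vertex of $L$. Let $\mathcal T$ be the tree whose vertices are the edge paths of length at most $\ell$ from this vertex, each joined to its one-step extensions. An *elementary move* replaces $uvu$ in a path by $u$, replaces $uvw$ by $uw$ when $uvw$ is a triangle, or reverses one of these steps. Let $e$ be the number of vertices of $L$. By simple connectivity, we can choose $\ell\ge e+1$ so that any two paths of length at most $e+1$ with the same endpoint are related by elementary moves through paths of length at most $\ell$.

The barycentric stars of the vertices form a good cover of $\mathcal T$ with nerve $\mathcal T$. Apply the above operation, using only sets $J$ of paths whose endpoints lie in one simplex of $L$, until the nerve $\mathcal N$ can grow no further.

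Write $\alpha\sim\beta$ if the two paths have the same endpoint and $\{\alpha,\beta\}\in\mathcal N$. Maximality makes this an equivalence relation. It also gives the following rules, whenever the paths involved belong to $\mathcal T$:

* $\alpha\sim\beta$ implies $\alpha v\sim\beta v$;
* if $\alpha$ ends at $u$, then $\alpha vu\sim\alpha$;
* if $\alpha$ ends at $u$ and $uvw$ is a triangle, then $\alpha vw\sim\alpha w$.

Indeed, each of the sets $\{\alpha v,\alpha,\beta,\beta v\}$, $\{\alpha,\alpha v,\alpha vu\}$ and $\{\alpha w,\alpha,\alpha v,\alpha vw\}$ spans a connected subgraph over one simplex.

Thus paths of length at most $e+1$ with a common endpoint are equivalent. By induction on length, every path in $\mathcal T$ is equivalent to one of length at most $e$. So any two paths with a common endpoint are equivalent. It follows that the paths ending in a given simplex $\sigma$ span a connected subgraph, and hence a simplex of $\mathcal N$.

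Let $X_v$ be the union of the members indexed by paths ending at $v$, and put $X_\sigma=\bigcap_{v\in\sigma}X_v$. This set is empty if $\sigma\notin L$. If $\sigma\in L$, it is a union of connected intersections that share a point. The $X_v$ therefore form the required cover. □

We now turn this cover into a continuous multifunction. The use of growing neighborhoods comes from the theory of hyperspaces; compare [15].

**Lemma 3.** *Let $L$ be a compact connected polyhedron with finite fundamental group. There is an open PL surjection $p:X\to L$ from a compact contractible polyhedron. If $L$ is a simply connected manifold of dimension at least two and $L_0$ is a side which is a ball, then $p^{-1}(L_0)$ can also be made contractible.*

**Proof.** Passing to the universal cover, assume that $L$ is simply connected. Take the sets $X_\sigma$ from Lemma 2. Let $d_\sigma$ be the path metric on $X_\sigma$ induced by the maximum norm.

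The set $\{(x,x',s):d_\sigma(x,x')\le s\}$ is a polyhedron. To see this, triangulate $X_\sigma$. Any path can be shortened to a polygonal one whose segments are assigned to distinct simplices containing them. For each sequence of simplices, the bound on length is a polyhedral condition on the break points. Note also that $d_\sigma\le d_\tau$ on $X_\tau$ when $\sigma\subseteq\tau$.

Let $c$ be $\dim L+1$ times the largest diameter of these metric spaces. Consider a point $y=\sum_{i=0}^kt_ib(\sigma_i)$ of the barycentric subdivision, where $\sigma_0\subset\dots\subset\sigma_k$. Define

$$H_k=X_{\sigma_k},\qquad H_i=\{x\in X_{\sigma_i}:d_{\sigma_i}(x,H_{i+1})\le ct_i\}\quad(i<k),\qquad G(y)=H_0.$$

A term with $t_i=0$ and $i<k$ can be omitted without changing $H_0$. So can a last term with $t_k=0$, because some earlier $t_i$ is at least $1/(\dim L+1)$, and then $H_i=X_{\sigma_i}$. Thus $G$ is well defined, and its graph $X$ is a compact polyhedron.

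If the coefficients change from $t_j$ to $t'_j$, downward induction shows that $H_i$ moves by at most

$$c\sum_{j\ge i}|t_j-t_j'|\tag{3}$$

in the Hausdorff metric of $d_{\sigma_i}$. Hence $G$ is continuous, and the projection $p:X\to L$ is an open surjection.

Let $\sigma^*$ be the dual cell of $\sigma$, the union of the barycentric simplices with $\sigma_0=\sigma$. On $\sigma^*$ we have $G(y)\subseteq X_\sigma=G(b(\sigma))$. Replace $y$ by $(1-\lambda)y+\lambda b(\sigma)$, where $0\le\lambda\le1$. By (3), $H_1$ moves by at most $c\lambda(1-t_0)$, while the radius $ct_0$ increases by exactly this amount. So $G(y)$ can only grow.

Consequently $p^{-1}(\sigma^*)$ deformation retracts onto $\{b(\sigma)\}\times X_\sigma$, and its projection to $X_\sigma$ is a homotopy equivalence. The cells $v^*$ cover $L$, with nerve $L$ and intersections $\sigma^*$. By (P5), $X$ is homotopy equivalent to $\bigcup X_v$, which is contractible.

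For the last assertion, attach a new simplex $a*\sigma$ to $L$ along a boundary facet $\sigma\subseteq L_0$, and call the result $L^+$. Attach an arc to $\bigcup X_v$ at a point of $X_\sigma$, include it in every $X_v$ with $v\in\sigma$, and let $X_a$ be its free endpoint. This is a good cover with nerve $L^+$.

The resulting $G$ equals the single point $X_a$ near $a$. So $p$ is a homeomorphism over a small ball $L_0'$ that is a side of $L^+$ near $a$. By (P4), $(L^+,L_0')$ is homeomorphic to $(L,L_0)$. □

**Lemma 4.** *Let $L$ be a compact manifold with side $L_0$. Let $p:X\to L$ be an open PL surjection from a compact contractible polyhedron, with $p^{-1}(L_0)$ empty or contractible. For every sufficiently large $N$, with $D=[-1,1]^N$, there is a compact polyhedron $E\subseteq L\times[0,1]\times D$ such that:*

(i) *the projection $E\to L\times[0,1]$ is an open surjection whose fibers equal $D$ near $L\times\{1\}$;*

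(ii) *$E$ is PL homeomorphic to $L\times[0,1]\times D$ by a map that fixes $L\times\{1\}\times D$ and respects the parts over $L_0$;*

(iii) *the part $B$ of $E$ over $L\times\{0\}$ is a ball and a side of $E$, and the part $B_0$ over $L_0\times\{0\}$, if nonempty, is a ball and a side of $B$.*

**Proof.** Take $N\ge7$ and large enough to place $X$ in $(-1,1)^{N-1}\times\{0\}$. On $L\times D$ define

$$\psi(y,x)=\operatorname{dist}_\infty(x,p^{-1}(y)).$$

Openness and compactness make $\psi$ continuous. Its epigraph is a polyhedron, so $\psi$ is PL. Also $\psi\le2$. For small $\varepsilon>0$ let

$$E=\{(y,t,x):\max(\psi(y,x),\varepsilon)\le t\le3\},$$

and identify $[\varepsilon,3]$ with $[0,1]$. The fiber over $(y,t)$ is the union of the boxes $(x'+tD)\cap D$ with $x'\in p^{-1}(y)$. It varies continuously, which gives (i).

Triangulate $L\times D$ so that $L_0\times D$ is a subcomplex and $\max(\psi,\varepsilon)$ is affine on simplices. The prisms over these simplices give $E$ the cell structure of a product, proving (ii).

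The zero set of $\psi$ is a copy of $X$. Because we use the maximum norm, $B=B'\times[-\varepsilon,\varepsilon]$, where $B'$ is the corresponding sublevel set in $L\times[-1,1]^{N-1}$. By (P2) and (P3), $B$ is a ball. The same argument over $L_0$ applies to $B_0$. Finally, $B$ lies in the lower boundary of $E$, and $B_0\subseteq B\cap\partial(L\times D)\subseteq\partial B$. This proves (iii). □

**Lemma 5.** *If $(L,L_0,\emptyset)$ is a regular triple, then a map $p$ as in the hypothesis of Lemma 4 exists.*

**Proof.** For $L_0=\emptyset$ this is Lemma 3. Otherwise pass to the universal cover of $L$. The preimage of $L_0$ is connected, by the surjectivity in (R2), and it still has finite fundamental group. We may therefore assume that $L$ is simply connected.

Apply Lemmas 3 and 4 to the manifold $L_0$ with the empty side. Glue the resulting $E$ to $L\times D$ along $L_0\times\{1\}\times D$. This gives a simply connected manifold $L'$ with an open map onto $L\cup(L_0\times[0,1])$.

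By (P4), the target can be identified with $L$ so that the free end $L_0\times\{0\}$ becomes $L_0$. Its preimage is a ball and a side of $L'$. Now apply the last assertion of Lemma 3 to $L'$ and compose the two maps. □

**Proof of Theorem 4.** We use induction on $s=\dim S$. The dimension of $P$ is allowed to grow. If $S$ is empty, the projection $B\to P$ supplied by Lemmas 5 and 4 is the required map.

Otherwise let $S'$ be the $(s-1)$-skeleton of $S$, which is empty when $s=0$. It suffices to construct an open PL surjection $p:P'\to P$, injective over $S'$, such that $(P',p^{-1}(P_0),p^{-1}(S'))$ is a regular triple.

*Step 1: the transverse cones.* Subdivide $P$ by starring all simplices outside $S'$ at their barycenters, in order of decreasing dimension. For an $s$-simplex $\sigma$ of $S$, the closed star of $b(\sigma)$ is now $\partial\sigma*C_\sigma$. Here $C_\sigma=b(\sigma)*L_\sigma$, and $L_\sigma$ is a copy of the original link of $\sigma$.

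Since $\sigma$ is maximal in $S$, conditions (R1) and (R2) show that $(L_\sigma,L_\sigma\cap P_0,\emptyset)$ is regular. Lemmas 5 and 4 give sets $E_\sigma$ and $B_\sigma$, with one cube $D$ for all $\sigma$.

View $C_\sigma$ as $L_\sigma\times[0,1]$ with a cone attached at level $0$, and put

$$W_\sigma=E_\sigma\cup\big((b(\sigma),0)*B_\sigma\big)\subseteq C_\sigma\times D.$$

The projection $W_\sigma\to C_\sigma$ is open over both parts, and hence open. Because $B_\sigma$ is a ball, its cone is a ball attached to $E_\sigma$ along a common side. Thus $W_\sigma$ is a manifold that deformation retracts onto $L_\sigma\times D$. When $\sigma\subseteq P_0$, the same statements hold for the parts over $P_0$.

*Step 2: the map.* Let $\delta:P\to[0,1]$ be affine on the new simplices, with value $0$ at the vertices of $S'$ and value $1$ at all other vertices. Put

$$\widehat P=\{(y,x)\in P\times D:\|x\|_\infty\le\delta(y)\}.$$

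The part of $\widehat P$ over $\partial\sigma*C_\sigma$ is $\partial\sigma*(C_\sigma\times D)$. For each $\sigma$, replace it by its subset $\partial\sigma*W_\sigma$. Call the result $P'$, and let $p$ be the projection to $P$. The fibers over $S'$ are single points, so we identify $p^{-1}(S')$ with $S'$. The map $p$ is open at these points.

Let $A$ be the complement in $P$ of the open stars of the $b(\sigma)$. Then $A\cap S=S'$. Over a neighborhood of $A\setminus S'$, the set $P'$ agrees with $\widehat P$ and is locally the product of a manifold with $D$. Over the open star of $b(\sigma)$, it is locally $R^s\times W_\sigma$, and $p$ is topologically the product of the identity with an open map.

Hence $p$ is open, and $P'\setminus S'$ is a manifold of dimension $\dim P+N$. In the same way, $p^{-1}(P_0)\setminus S'$ is empty or a manifold of one dimension less. Its dense subset $p^{-1}(P_0\setminus S)$ lies in the boundary of $P'\setminus S'$, because it lies in the boundary of $(P\setminus S)\times D$. This proves (R1).

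*Step 3: the fundamental groups.* Let $U$ be $P$ or the open star, in the subdivision, of a simplex of $S'$. We can triangulate $P'$ by joining simplices of $S'$ to simplices of $p^{-1}(\delta^{-1}(1))$. Then $p^{-1}(U)$ is $P'$ or the corresponding open star. Consider the inclusions

$$U\setminus S\ \longleftarrow\ (U\cap A)\setminus S'\ \longrightarrow\ p^{-1}(U)\setminus S',\tag{4}$$

where the second is $y\mapsto(y,0)$.

The first is a homotopy equivalence, because $C_\sigma\setminus\{b(\sigma)\}$ deformation retracts onto $L_\sigma$. For the second, retract each $W_\sigma$ onto $L_\sigma\times D$ and then contract the cubes. These deformations extend over the joins with the barycentric coordinates at the vertices of $S'$ held fixed, so they stay over $U$.

When $U$ meets $P_0$, the same argument applies to the parts of (4) over $P_0$. All the inclusions commute. Thus (R2) passes to the new triple, and the induction is complete. □

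## 5. Applications

In [4, Theorem 5], a surjective piecewise affine function with Lipschitzian inverse is shown to be open as a map into $R^m$. We first ask whether solvability for all sufficiently large right-hand sides could replace surjectivity.

**Corollary 1.** (i) *Let $m\ge3$, and let the polyhedron $Y\subseteq R^m$ be a manifold with bounded complement. Then $Y$ is a Lipschitzian range if and only if it is simply connected. In particular, $R^m\setminus(-1,1)^m$ is a Lipschitzian range.*

(ii) *Let $f:R^n\to R^m$ be piecewise affine with Lipschitzian inverse, and suppose its range has bounded complement. If $m\le2$ or $m=n$, then $f$ is surjective.*

**Proof.** (i) A range is connected, so assume that $Y$ is connected. We have $Y^\infty=R^m$. The set $Z(Y)$ is the cone over a compact manifold, formed from two compactified copies of $Y$ joined along the sphere at infinity. Its fundamental group is the free product of two copies of $\pi_1(Y)$, which is finite exactly when $\pi_1(Y)$ is trivial. Apply Theorem 2.

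(ii) For $m=1$, use connectedness of the range. For $m=2$, a large circle around a missing point would have infinite order in the fundamental group of the range, contrary to Lemma 1.

For $m=n$, the map $f^\infty$ in the proof of Theorem 2 is open onto $R^n$. By Theorem 1 it is coherently oriented, so it is proper and has nonzero degree. The difference $f-f^\infty$ is bounded, because $F$ is Lipschitz. Hence $f$ is proper with the same degree, and is surjective. □

**Corollary 2.** *A finite complex is homotopy equivalent to a Lipschitzian range if and only if it is connected and has finite fundamental group. The range can be chosen with nonempty interior in a suitable $R^m$.*

**Proof.** Necessity follows from Lemma 1 with $S=\emptyset$. Conversely, embed the complex in the hyperplane $y_m=1$ for some $m\ge3$, and let $L$ be a regular neighborhood of it there. The polyhedron

$$Y=\{\lambda y:y\in L,\ \lambda\ge1\}$$

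has nonempty interior and the required homotopy type. The sets $Y^\infty$ and $Z(Y)$ are the cones over $L$ and $L\times[-1,1]$. Both are admissible, and $\dim Y^\infty=m$, so Theorem 2 applies. □

Our last result is a lower bound on the size of a realizing function. The input is a polyhedron given as a union of systems of rational linear inequalities. The function may have arbitrary real coefficients and any number of variables.

**Theorem 5.** *Fix $m\ge4$.*

(i) *No algorithm decides whether a rational polyhedron in $R^m$ is a Lipschitzian range, even among manifolds that agree with a half-space outside a bounded set.*

(ii) *There is no computable function $\beta$ such that every Lipschitzian range of this kind with a description of length $\ell$ is the range of a piecewise affine function with Lipschitzian inverse and at most $\beta(\ell)$ pieces.*

**Proof.** (i) By a theorem of Stallings (see [3]), every finite two-dimensional complex is homotopy equivalent to a compact polyhedron in $R^4$. So every finitely presented group $G$ is the fundamental group of a finite connected simplicial complex $X\subseteq R^m$. A small perturbation makes its vertices rational. Such an $X$ can be found from a presentation of $G$ by enumerating rational complexes and Tietze transformations.

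After a rational affine change of coordinates, $X$ lies in $\{y_m\le0\}$ and meets $\{y_m=0\}$ in one vertex. Compute a second derived neighborhood of $X$ in the lower half-space, and let $Y$ be its union with $\{y_m\ge0\}$. Then $Y$ is a manifold homotopy equivalent to $X$, and $Y^\infty$ is a half-space.

The set $Z(Y)$ is the cone over a compact connected manifold whose fundamental group is the free product of two copies of $G$. By Theorem 2, $Y$ is a Lipschitzian range exactly when $G$ is trivial. Triviality of finitely presented groups is undecidable, by the Adian–Rabin theorem [8].

(ii) A function with at most $K$ pieces is constant along the common kernel of its matrices. Restriction to the orthogonal complement of this kernel preserves both its range and (1), and leaves at most $mK$ variables. Each piece is described by at most $K$ inequalities, since each facet is shared with a different piece.

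For given $Y$ and $K$, consider the following statement: in some dimension at most $mK$, there is a function with range $Y$ that satisfies (1) and is affine on each member of a cover by $K$ polyhedral sets, each given by $K$ inequalities. This is a first-order statement over the real field, so it is decidable [12]. If $\beta$ existed, testing the statement with $K=\beta(\ell)$ would contradict (i). □

## 6. Concluding remarks

Theorem 2 describes what remains of convexity when a piecewise affine function has a Lipschitzian inverse: a dimension condition at infinity, and local conditions of connectedness and finiteness of fundamental groups on two cones. Adding unused variables or zero coordinates makes any such function square. The theorem therefore also describes, up to embedding in a larger space, the Lipschitzian ranges that appear when the interior hypothesis of [4, Theorem 7] is dropped.

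We have not determined the least number $n$ of variables needed for a given range. Corollary 1 shows that it can exceed $m$, and the construction in Section 4 makes no attempt to keep it small.
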